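# The Risk of the Marginally Convex Hull of Marked Bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $S\subset[0,1]^d$ is estimated from $n$ uniform points by the smallest marginally convex union of bins of width $h$ containing the sample. For $2\le d\le8$ we show that the maximum risk over orthant-convex sets has exact order $\min\{1,\,h+h(nh^d)^{-1/\beta_d}\}$, with explicit rational exponents $\beta_d$. In every dimension the risk lies between two expressions of this form, and both exponents are asymptotic to $\log_2\log_2d$. The estimator attains the minimax rate for $h\asymp n^{-1/d}$, remains consistent on much finer grids than Vapnik-Chervonenkis bounds allow, and then collapses. The high-dimensional lower bound combines a multiscale partition of the marked bins with exterior algebra.

*Keywords:* Set estimation; marginal convexity; bin width; rates of convergence; line percolation.

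*AMS Classification:* 62G05 (60K35, 62H35)

## 1 Introduction

Suppose that an image $S\subset[0,1]^d$, $d\ge2$, is observed only through $n$ points drawn uniformly from it. Lay a grid of bins of width $h$ over the cube and mark those containing a point. The union of the marked bins (Ray Chaudhuri *et al.* 1999) recovers $S$ only if $p=nh^d$ tends to infinity. A shape restriction makes it possible to fill in empty bins, and the question is how many empty bins can then be tolerated.

Baíllo and Cuevas (2006) proposed a restriction suited to grids, *marginal convexity*, and took as estimator the smallest union of bins having this property and containing the sample. When $S$ is itself such a union, their Vapnik-Chervonenkis argument bounds the error by a multiple of $(h^{1-d}\log n/n)^{1/2}$. The standard leave-one-out argument for intersection-closed classes (Haussler, Littlestone and Warmuth 1994) improves this to $h^{1-d}/n=h/p$. Both bounds require more points than there are rows of bins. At the other extreme, without bins, the marginally convex hull of the sample is the sample itself. For this reason Cholaquidis and Cuevas (2020), who treat the planar case, use a different hull.

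We study what happens between these extremes. For $d\le8$ the maximum risk of the estimator has exact order
$$\min\{1,\ h(1+p^{-1/\beta_d})\}\tag{1}$$
for all $n$ and $h$, with the following exponents.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\beta_d$ | 3/2 | 2 | 9/4 | 5/2 | 8/3 | 17/6 | 3 |

In dimension three, for example, the estimator is consistent as $h\to0$ if $nh\to\infty$, whereas the earlier bounds need $nh^2\to\infty$. If $nh\to0$, its volume tends to zero.

For general $d$, (1) is an upper bound, with $\beta_d$ given by a recursion. It is also a lower bound with a second exponent $\beta_d^*$ in place of $\beta_d$. Our main technical result is
$$\log_2\log_2d<\beta_d\le\beta_d^*\le(1+o(1))\log_2\log_2d .$$
Thus the power of $1/p$ paid for using too fine a grid tends to zero with the dimension, at a doubly logarithmic speed.

The filling of bins is dominated by *line percolation* with threshold two, in which a row containing two marked sites is filled entirely. Balister *et al.* (2018) introduced this process and found the order of its critical probability for $d=2,3$. Their exponents are our $\beta_2$ and $\beta_3$. Slivken (2014) treats a related, stronger filling rule in all dimensions. A similar repeated squaring of scales was conjectured for bootstrap percolation on $\{0,1\}^d$ by Balogh, Bollobás and Morris (2010). That conjecture is reported in arXiv:2612.40963 to have been confirmed recently. It concerns a different process and is not used here.

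Several ideas are borrowed. Induction over slices is standard in bootstrap percolation (Schonmann 1992), and so is the merging of clusters (Aizenman and Lebowitz 1988). Polynomials were applied to line percolation by Balister *et al.* (2018), and exterior algebra to related closure problems by Kalai (1985). Our way of joining local algebraic obstructions is modelled on Alekhnovich and Razborov (2003).

Section 2 defines the two exponents and bounds the risk in terms of them. It also gives faster rates for a fixed digital image. Section 3 proves that the exponents coincide for $d\le8$, and Section 4 finds their asymptotic behaviour.

## 2 Estimation of a Marginally Convex Image

Let $X_1,\dots,X_n$ be independent and uniform on a set $S\subset[0,1]^d$ of positive volume. Let $1/h$ be an integer, and consider the bins $\prod_v[k_vh,(k_v+1)h)$, $k\in\mathbb Z^d$. Throughout, $p=nh^d$ and "line" means a line parallel to a coordinate axis. The positive constants $c,C$ depend only on the dimension unless otherwise stated.

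### 2.1 Shape restrictions

We use two conditions.

**(B1)** $S$ is *marginally convex*: its intersection with each line is an interval, possibly empty.

**(B2)** $S$ is *orthant-convex*: every $x\notin S$ is the vertex of a closed orthant disjoint from $S$. The orthants are the sets $x+O_\sigma$, where $\sigma\in\{-1,1\}^d$ and $O_\sigma=\{y:\sigma_vy_v\ge0\text{ for all }v\}$.

Condition (B2) implies (B1). It holds for compact convex sets and for sets under a monotone frontier, and it requires neither smoothness nor connectedness.

The estimator $S_n$ is the smallest marginally convex union of bins containing the sample. Let $\mathcal S$ be the class of compact subsets of $[0,1]^d$ of positive volume satisfying (B2), and put
$$\mathcal R(n,h)=\sup_{S\in\mathcal S}E\,\mathrm{Leb}(S_n\Delta S).$$

### 2.2 Two exponents

Identify bins with sites of $\mathbb Z^d$. For $X\subset\mathbb Z^k$, the *hull* of $X$ is its smallest superset meeting each line in consecutive sites. Thus $S_n$ corresponds to the hull of the marked sites. Call a set of sites *closed* if it contains every line that it meets twice, and write $[X]$ for the smallest closed superset of $X$. The hull is contained in $[X]$.

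The first exponent describes one way of filling a box. For real $j$ define
$$\gamma_0(j)=j_+,\qquad \gamma_{k+1}(j)=(\gamma_k(j)-1)_++\gamma_k(j-1),\tag{2}$$
$$\beta_k=\max\{j:\gamma_k(j)=0\}.$$
Each $\gamma_k$ is continuous and nondecreasing, and $\gamma_k(j)\ge j-k$. If $\gamma_k(j)=0$, then $\gamma_{k+1}(j)=0$. Hence $\beta_0=0$, and $1\le\beta_k\le k$ for $k\ge1$.

Say that sites are *marked with intensity $\lambda$* if they are marked independently with probability $1-e^{-\lambda}$.

**Lemma 1:** *Let $m\ge1$ and $a\ge0$ be integers, and put $B_k(a)=\{z\in\mathbb Z^k:\max_v|z_v|\le am\}$. If the sites of $B_k(a+2^k)$ are marked with intensity $\lambda$, their hull contains $B_k(a)$ with probability at least $1-C\exp(-c\lambda m^{\beta_k})$.*

**Proof:** We show by induction that, for $\lambda=m^{-j}$, the probability is at least $\kappa_km^{-\gamma_k(j)}$, where $\kappa_k\in(0,1)$ depends only on $k$. For $k=0$ there is one site, and $\kappa_0=1/2$ works.

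In dimension $k+1$, consider the $m$ layers with last coordinate in $[-(a+1)m,-am)$. Independently, the hull of each contains its copy of $B_k(a+2^k)$ with probability at least $\kappa_km^{-\gamma_k(j)}$. Some layer therefore does so with probability at least $\frac12\kappa_km^{-(\gamma_k(j)-1)_+}$.

Next project the marks in $B_k(a+2^k)\times(am,(a+1)m]$ onto $\mathbb Z^k$. The projection has intensity $m^{1-j}$, so its hull contains $B_k(a)$ with probability at least $\kappa_km^{-\gamma_k(j-1)}$.

These two events are independent. The set of $u$ such that $\{u\}\times[-am,am]$ lies in the hull is marginally convex. On the first event it contains all the projected marks, so on both events it contains $B_k(a)$. This completes the induction.

Finally, a marking of intensity $\lambda$ dominates the union of $\lfloor\lambda m^{\beta_k}\rfloor$ independent markings of intensity $m^{-\beta_k}$. Each succeeds with probability at least $\kappa_k$. $\square$

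The second exponent limits all possible ways of filling. For a finite nonempty $Y\subset\mathbb Z^d$, let $Y_v$ be the set of its $v$-th coordinates, and put
$$e(Y)=\sum_{v=1}^d(|Y_v|-1),\qquad\delta(Y,Y')=\#\{v:Y_v\cap Y'_v=\emptyset\}.$$
Writing $z$ for $\{z\}$, we have
$$e(Y\cup Y')\le e(Y)+e(Y')+\delta(Y,Y'),\qquad\delta(Y,Y')\le\delta(z,Y)+\delta(z,Y').\tag{3}$$

Call $b$ *admissible* if, for every finite $X\subset\mathbb Z^d$ and every $z\in[X]$, there is $Y\subset X$ with
$$1\le|Y|\le\max(2d,10),\qquad e(Y\cup z)\le b|Y|.\tag{4}$$
The number $d$ is admissible, and only finitely many ratios $e(Y\cup z)/|Y|$ are possible. So there is a least admissible number, which we denote by $\beta_d^*$.

**Lemma 2:** *Let $X$ be a random subset of a cube of $m^d$ sites such that $P\{Y\subset X\}\le\pi^{|Y|}$ for all $Y$. Then $P\{z\in[X]\}\le C\pi m^{\beta_d^*}$ for every site $z$.*

**Proof:** Put $b=\beta_d^*$. We may assume $\pi m^b\le1$. The number $e(Y\cup z)$ counts the coordinate values used by $Y$ and not by $z$. Hence at most $Cm^{bs}$ sets of size $s$ in the cube satisfy (4). Now sum $C(\pi m^b)^s$ over $1\le s\le\max(2d,10)$. $\square$

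Comparing the two lemmas as $m\to\infty$, with $\lambda$ a large multiple of $m^{-\beta_d}$, gives $\beta_d\le\beta_d^*$. The bins marked by our sample satisfy the probability bound in Lemma 2 with $\pi=p/\mathrm{Leb}(S)$, since distinct bins must be marked by distinct observations.

### 2.3 Rates of convergence: the general case

**Theorem 1:** *For all $d\ge2$, $n$ and $h$,*
$$c\min\{1,\,h(1+p^{-1/\beta_d^*})\}\le\mathcal R(n,h)\le C\min\{1,\,h(1+p^{-1/\beta_d})\}.$$
*The upper bound holds for $E\,\mathrm{Leb}(S\setminus S_n)$ under (B1) alone.*

**Proof:** a) *The part of $S$ that is missed.* Assume (B1). For $x\in S$ let $\varrho(x)=\sup\{u:x+[-u,u]^d\subset S\}$. A cube lies in $S$ as soon as its vertices do. Moreover, translating $S$ by $u$ along an axis uncovers a volume of at most $u$. Therefore
$$\mathrm{Leb}\{x\in S:\varrho(x)<u\}\le\sum_\sigma\mathrm{Leb}\{x\in S:x+u\sigma\notin S\}\le2^ddu.\tag{5}$$

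Outside an event of probability at most $e^{-cn}$, the sample contains a Poisson sample of mean size $n/2$. This marks the bins inside $S$ with intensity at least $p/2$. If $\varrho(x)\ge2^{d+1}h$, apply Lemma 1 around the bin of $x$, with $a=0$ and $m=\lfloor\varrho(x)/(2^{d+1}h)\rfloor$. We obtain
$$P\{x\notin S_n\}\le e^{-cn}+C\exp\{-cp(\varrho(x)/h)^{\beta_d}\}.$$
Integrating with the help of (5) gives
$$E\,\mathrm{Leb}(S\setminus S_n)\le e^{-cn}+Ch(1+p^{-1/\beta_d}).$$
The first term can be absorbed, because $\beta_d\le d$ implies $h(1+p^{-1/\beta_d})\ge n^{-1/d}$.

b) *The excess.* Assume (B2), and put $U_\sigma=\{x:(x+O_\sigma)\cap S=\emptyset\}$. These sets cover $S^c$, and $U_\sigma+O_\sigma=U_\sigma$. The bins not contained in $U_\sigma$ form a marginally convex set containing the sample. Hence no bin of $S_n$ is contained in $U_\sigma$.

It follows that each $x\in S_n\setminus S$ satisfies $x\in U_\sigma$ and $x-h\sigma\notin U_\sigma$ for some $\sigma$. The set of such $x$ has sections of length at most $h\sqrt d$ in the direction $\sigma$. Thus $\mathrm{Leb}(S_n\setminus S)\le Ch$.

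c) *The lower bound.* Put $b=\beta_d^*$ and fix a small $\epsilon\in(0,3^{-d})$. If $p\ge\epsilon$, take $S=[0,1]^{d-1}\times[0,1-h/2]$. The marked bins of the top layer contribute an expected excess of at least $\frac h2(1-e^{-p/2})$, which suffices.

If $p<\epsilon$, then $1/h\ge4$. Put
$$N=\lfloor1/(3h)\rfloor,\qquad m=\min\{N,\lfloor(\epsilon/p)^{1/b}\rfloor\},\qquad g=\lfloor(N/m-1)/2\rfloor .$$
Let $S$ consist of the large cube $[0,Nh]^d+2Nh\,\mathbf e_1$ and the small cubes
$$mh\,(2k+[0,1]^d)+2Nh\,\mathbf e_2,\qquad k\in\mathbb Z_{\ge0}^d,\quad k_1+\dots+k_d=g,$$
where $\mathbf e_1,\mathbf e_2$ are the first two unit vectors.

Points of different cubes are incomparable in the coordinatewise order. So no $x\notin S$ has points of $S$ both above and below it, and $S\in\mathcal S$. For the same reason no line meets two cubes, and the hull is formed separately in each.

We have $\mathrm{Leb}(S)\ge6^{-d}$ and $pm^b\le\epsilon$. By Lemma 2, for $\epsilon$ small enough, each bin of a small cube belongs to $S_n$ with probability at most $1/2$. There are at least $c(N/m)^{d-1}$ small cubes. Hence the risk is at least $cmh\ge c'\min\{1,hp^{-1/b}\}$. $\square$

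For $h\asymp n^{-1/d}$ the risk is $O(n^{-1/d})$, with no logarithmic factor. No estimator has maximum risk of smaller order, even over sets with a monotone frontier (Korostelev, Simar and Tsybakov 1995). The eventual failure on fine grids, on the other hand, occurs for every image.

**Corollary:** *Fix $S\in\mathcal S$ and let $h\to0$. If $nh^{d-\beta_d}\to\infty$, then $E\,\mathrm{Leb}(S_n\Delta S)\to0$. If $nh^{d-\beta_d^*}\to0$, then $E\,\mathrm{Leb}(S_n)\to0$.*

**Proof:** The first statement follows from Theorem 1. The second is Lemma 2 with $m=1/h$. $\square$

### 2.4 Digital images

Baíllo and Cuevas (2006) considered a fixed digital image, with bins that subdivide its pixels. In this setting much faster rates hold. Put $\alpha_k=k-\beta_k$.

**Theorem 2:** *Let $S$ be a marginally convex union of bins of width $1/K$, and let $h=1/(KN)$ for an integer $N$. With constants depending on $d$ and $K$,*
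$$E\,\mathrm{Leb}(S_n\Delta S)\le C\exp(-cnh^{\alpha_d})+\frac Cn\sum_{s=1}^dh^{-\alpha_{d-s}}(1+\log N)^{s-1}.$$

In the plane, for instance, the risk is $O(\log n/n)$ for all $h\ge n^{-2+\epsilon}$, whatever the fixed $\epsilon>0$.

**Proof:** Here $S_n\subset S$. We pass to a Poisson sample as before and treat one pixel, with bins indexed by $\{1,\dots,N\}^d$. Let $m=\lfloor N/(d2^{d+2})\rfloor$. If $m=0$, the number of bins is bounded and the risk is at most $Ce^{-cn}$. Assume then that $m\ge1$.

Let $o=\lceil N/2\rceil$. By symmetry it suffices to consider sites $z$ with all $z_v\le o$. Put
$$z_v^{(s)}=\lceil z_v/2^{d-s}\rceil,\qquad W_s=[o-(d-s)2^dm,\ o+(d-s)2^dm].$$
For $I\subset\{1,\dots,d\}$ with $|I|=s$, consider the marked sites in
$$\prod_{v\in I}[z_v^{(s-1)},z_v^{(s)}]\times W_{s-1}^{I^c}.$$
Let $E_I$ be the event that the hull of their projections onto the coordinates $I^c$ contains $W_s^{I^c}$. The $v$-th interval above contains at least $z_v/2^d$ integers, so Lemma 1 gives
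$$P(E_I^c)\le C\exp\Big(-cpN^{\beta_{d-s}}\prod_{v\in I}z_v\Big).\tag{6}$$

Suppose that all the $E_I$ occur. We claim that the hull contains every box $B_I=\prod_{v\in I}[z_v^{(s)},o]\times W_s^{I^c}$, and hence contains $z$. For $s=0$ this is the event $E_\emptyset$.

For $s\ge1$, let $y$ be one of the marked sites used in $E_I$, and consider the box $\prod_{v\in I}[y_v,o]\times\{y_{I^c}\}$. For each $v\in I$, its face $\{w_v=o\}$ lies in $B_{I\setminus\{v\}}$, which is in the hull by induction. Starting from $y$ and filling segments one direction at a time, we see that the whole box is in the hull.

The set of $u$ for which $\prod_{v\in I}[z_v^{(s)},o]\times\{u\}$ is in the hull therefore contains all the projections $y_{I^c}$. This set is marginally convex, so it contains $W_s^{I^c}$. This proves the claim.

It remains to sum (6) over $z$ and $I$ and multiply by $h^d$. For $s\ge1$ we use
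$$\sum_{z\in\{1,\dots,N\}^s}e^{-\mu z_1\cdots z_s}\le\mu^{-1}(1+\log N)^{s-1}.\qquad\square$$

## 3 The Exponent in Dimensions Two to Eight

Closedness and the functions $e$ and $\delta$ depend only on equalities between coordinates. From now on we replace each integer $a$ in coordinate $v$ by a complex number $\tau_{v,a}$, all these numbers being algebraically independent over $\mathbb Q$. Sites thus become points of $\mathbb C^d$. The sites at which a multi-affine polynomial vanishes form a closed set.

Given $Y$ and a site $z$, let $\mathbb F_Y$ be the field generated by the coordinates of the points of $Y$. Let $J=\{v:z_v\notin Y_v\}$, so that $|J|=\delta(z,Y)$. Then:

**(G)** The $z_v$ with $v\in J$ are algebraically independent over $\mathbb F_Y$, and the other $z_v$ belong to $\mathbb F_Y$.

**Lemma 3:** *If $z\in[Y]$, then $2^{|J|}\le|Y|$. If equality holds, all points of $Y$ agree with $z$ outside $J$.*

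**Proof:** If $2^{|J|}>|Y|$, some nonzero multi-affine polynomial over $\mathbb F_Y$ in the variables $T_v$, $v\in J$, vanishes on $Y$. By (G) it does not vanish at $z$, a contradiction.

Suppose that equality holds, and that $y_u\ne z_u$ for some $y\in Y$ and $u\notin J$. Take a nonzero polynomial $g$ of the same kind vanishing on $Y\setminus\{y\}$. Then $(T_u-y_u)g$ gives the same contradiction. $\square$

When checking that $b$ is admissible, we call $Y$ *dense* if $|Y|\le\max(2d,10)$ and $e(Y)+d\le b|Y|$. A dense set satisfies (4) for every $z$. So we may always assume that $X$ has no dense subset.

**Theorem 3:** *For $2\le d\le8$ we have $\beta_d=\beta_d^*$, with the values given in the Introduction.*

**Proof:** From (2), $\gamma_1(j)=2(j-1)_+$, $\gamma_2(j)=(2j-3)_++2(j-2)_+$, and
$$\gamma_3(j)=4(j-2)_++(2j-5)_++2(j-3)_+ .$$
For $d\ge3$ we have $\gamma_d(j)\ge(\gamma_3(j)-d+3)_+$, with equality if $j\le3$. This gives the stated values. We must show that $b=\beta_d$ is admissible. Let $X$ have no dense subset.

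If $d=2$ or $3$, two sites on a line form a dense set. Hence $[X]=X$, and $Y=\{z\}$ satisfies (4).

Let $4\le d\le8$, so that $b>2$. By direct substitution, a set of $s\le10$ sites is dense in each of these cases:

- (i) $e\le2s-3$, where $s\ge4$ if $d\le5$, and $s\ge5$ if $d\ge6$;
- (ii) $d\ge6$, $e\le2s-2$ and $s\ge6$;
- (iii) $d\ge6$, $e\le2s-1$ and $s\ge8$.

Call two sites *adjacent* if they differ in at most one coordinate. Call $Y$ *thin* if $\delta(z,Y)\le1$ for all $z\in[Y]$. Start with the partition of $X$ into singletons. As long as possible, merge two thin groups whose closures contain adjacent sites. Induction using (3) shows that:

- every group of size $s\ge2$ has $e(Y)\le2s-3$;
- every thin group of size $s$ has $e(Y\cup z)\le2s-2$ for all $z\in[Y]$.

By (i), no group reaches size $4$ if $d\le5$, or size $5$ if $d\ge6$. If all final groups are thin, the union of their closures is closed and (4) follows. By Lemma 3, this settles $d\le5$.

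Let $d\ge6$. By Lemma 3, a group $Y$ that is not thin has four points and lies in an axis-parallel plane $Q$. We have $e(Y\cup z)\le7$ for $z\in Q$. By (i), $Q$ contains no other point of $X$. A point $x\in X\setminus Y$ adjacent to a site of $Q$ will be called a *satellite* of $Y$, and the line joining it to $Q$ its *spike*. For $z$ on the spike, $e(Y\cup x\cup z)\le9$.

Assign *witnesses* to sites as follows: a thin group to the sites of its closure, $Y$ to those of $Q$, and $Y\cup x$ to those of the spike of $x$. A witness $T$ of $z$ satisfies $e(T\cup z)\le2|T|-2$ in the first case, and $e(T\cup z)\le2|T|-1$ in the other two.

Suppose that adjacent sites have disjoint witnesses. These cannot both be thin groups, since the merging has stopped. By (3), (ii) and (iii), one must be a planar group and the other a singleton. It follows that each satellite is a singleton group, and is a satellite of only one planar group.

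Remove the satellites from the list of thin groups. Consider the closures of the remaining thin groups and, for each planar group, the union of its plane and spikes. No two of these sets contain adjacent sites.

Each of the sets is also closed. Indeed, if two satellites $x,x'$ of $Y$ agreed in one of the two free coordinates of $Q$, then $e(Y\cup x\cup x')\le10$, contrary to (ii). So no line meets two spikes. A line meeting both $Q$ and a point of a spike outside $Q$ is that spike.

The union of all these sets is therefore closed, and it contains $[X]$. Each of its sites has a witness satisfying (4). $\square$

## 4 The Exponent in High Dimension

In high dimension the possible configurations cannot be listed. We shall partition $X$ into pieces, attach to each piece a space of polynomial maps vanishing on it, and multiply the maps of the pieces near a given site. Ordinary products would not be multi-affine, so the maps take values in an exterior algebra.

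### 4.1 Forms vanishing on a finite set

Fix integers $M\ge2$ and $r\ge4M+1$. Let $\theta\in(1/2,1)$ solve
$$\theta+\theta^2+\dots+\theta^M=1 .$$
Let $\Lambda=\bigoplus_i\Lambda^i$ be the exterior algebra of $\mathbb C^r$, and put $\xi_v=(1,v,\dots,v^{r-1})$ for $v=1,\dots,d$. Any $r$ of these vectors are independent. Hence a nonzero homogeneous $P\in\Lambda$ of degree less than $r$ satisfies $P\wedge\xi_v=0$ for fewer than $r$ indices $v$.

A *linear form* is a map $f:\mathbb C^d\to\mathbb C^r$ of the type
$$f(z)=\sum_va_vz_v\xi_v-w,\qquad a\in\mathbb C^d,\ w\in\mathbb C^r.$$
Since $\xi_v\wedge\xi_v=0$, every exterior product of linear forms is multi-affine in $z$.

Let $Y$ be a set of $s\ge2$ sites, and put
$$k_l=\lceil2rs^{\theta^l}\rceil\quad(1\le l\le M),\qquad R(Y)=k_1+\dots+k_M .$$
A *frame* is a family $F=(f_{l,i}:l\le M,\ i\le k_l)$ of linear forms with rational coefficients. For a complex array $\alpha$, put
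$$g_{F,\alpha}=\sum_{i_1,\dots,i_M}\alpha_{i_1\dots i_M}\,f_{1,i_1}\wedge\dots\wedge f_{M,i_M}.$$
The condition that $g_{F,\alpha}$ vanish on $Y$ is a system of $s\binom rM$ linear equations in $\alpha$. Call $F$ *regular* if this system has the largest rank possible among frames. Regular frames are Zariski dense in the complex space of coefficients.

Let $\mathcal G(Y)$ be the span of all $g_{F,\alpha}$ that vanish on $Y$, with $F$ regular. It has a basis of polynomial maps with coefficients in $\mathbb F_Y$. For $z\in\mathbb C^d$ put
$$G_z(Y)=\{g(z):g\in\mathcal G(Y)\}\subset\Lambda^M .$$
The first lemma says that a distant set cannot make a product vanish.

**Lemma 4:** *If $z$ is a site with $\delta(z,Y)\ge R(Y)$, then $P\wedge G_z(Y)\ne0$ for every nonzero homogeneous $P$ of degree at most $r-M$.*

**Proof:** Suppose otherwise. Regard each $g$ as a polynomial in $T=(T_v)_{v\in J}$, with the other coordinates fixed at those of $z$. The equations $P\wedge g(z)=0$, for $g$ in the above basis, are linear in $P$ over the ring $\mathbb F_Y[z_v:v\in J]$. They therefore have a nonzero solution over that ring. By (G), there is a nonzero polynomial $P(T)$, of the same exterior degree, such that $P(T)\wedge g(T)=0$ identically for all $g\in\mathcal G(Y)$.

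For regular $F$, the linear map $\alpha\mapsto P(T)\wedge g_{F,\alpha}(T)$ thus has rank at most $s\binom rM$. By density, the same bound holds for every frame.

Take $f_{l,i}=T_{v(l,i)}\xi_{v(l,i)}$, with distinct indices $v(l,i)\in J$. Let $P_0$ be the leading coefficient of $P(T)$ in lexicographic order. Choosing the indices successively, we find at least
$$\prod_l(k_l-r)\ge r^Ms>s\binom rM$$
tuples with $P_0\wedge\xi_{v(1,i_1)}\wedge\dots\wedge\xi_{v(M,i_M)}\ne0$. The corresponding polynomials $P(T)\wedge f_{1,i_1}\wedge\dots\wedge f_{M,i_M}$ have distinct leading monomials, so they are independent. This contradicts the rank bound. $\square$

At intermediate distances, all but $\nu$ of the $M$ factors can be moved away from a prescribed subspace. This will give the sharp constant in Theorem 4. For a subspace $\Phi\subset\mathbb C^r$, write $(\Phi)$ for the ideal of $\Lambda$ that it generates.

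**Lemma 5:** *Let $0\le\nu<M$, and let $z$ be a site with*
$$\delta(z,Y)\ge r^{2M+1}s^{\theta^{\nu+1}}.\tag{7}$$
*Let $\lambda$ be a linear functional on $\Lambda^M$ that does not vanish on $G_z(Y)$, and let $E\subset\mathbb C^r$ be a subspace of dimension at most $r-M$. Then there are a subspace $\Phi$ and an element $\omega\in G_z(Y)$ such that*
$$\dim\Phi\le M,\qquad\Phi\cap E=0,\qquad\omega\in(\Phi)^{M-\nu},\qquad\lambda(\omega)\ne0.$$

**Proof:** a) *A large variety on which $G_{z'}(Y)$ is constant.* Write $G=G_z(Y)$, and let $Q=\{z'\in\mathbb C^d:z'_v=z_v\text{ for }v\notin J\}$. By (G), applied to minors, $\dim G_{z'}(Y)\le\dim G$ for all $z'\in Q$.

Choose $g_i\in\mathcal G(Y)$ whose values at $z$ form a basis of $G$. Let $V$ be an irreducible component through $z$ of
$$\{z'\in Q:g_i(z')=g_i(z)\text{ for all }i\}.$$
Then $G_{z'}(Y)=G$ on $V$. At most $r^{2M}$ scalar equations were imposed. Put $k=k_{\nu+1}+\dots+k_M$, so that $k\le3Mrs^{\theta^{\nu+1}}$. By (7), $N:=\dim V\ge(k+1)r$.

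b) *Choice of the frame.* Some regular frame has a solution $\alpha$ with $\lambda(g_{F,\alpha}(z))\ne0$. For that frame, appending the equation $\lambda(g_{F,\alpha}(z))=0$ raises the rank of the system above its former maximum. A suitable minor is therefore a nonzero polynomial $\Theta(F)$ such that every frame with $\Theta(F)\ne0$ is regular and has such a solution.

List the forms $f_{l,i}$ with $l>\nu$ as $\varphi_i=\pi_i-w_i$, $1\le i\le k$, where $\pi_i(u)=\sum_va_{iv}u_v\xi_v$. Put $\pi=(\pi_1,\dots,\pi_k)$ and $w=(w_1,\dots,w_k)$.

Let $V_\infty\subset\mathbb C^d$ be the cone over the points at infinity of $V$. It has dimension $N$. If $u$ has at least $r$ nonzero coordinates, then $\pi(u)=0$ imposes $kr$ independent linear conditions on $(a_{iv})$. The remaining vectors $u$ form a set of dimension less than $r\le N-kr$. By the theorem on the dimension of fibres,
$$\dim(V_\infty\cap\ker\pi)\le N-kr$$
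for $(a_{iv})$ in a nonempty Zariski open set. Fix rational $(a_{iv})$ in this set such that $\Theta$ does not vanish identically in the remaining coefficients.

Complete $\pi$ by $N-kr$ scalar linear functions to a linear map $\Pi:\mathbb C^d\to\mathbb C^N$ with $V_\infty\cap\ker\Pi=\{0\}$. By the geometric form of Noether normalization, $\Pi:V\to\mathbb C^N$ is finite and surjective. Also, $|z'|/(1+|\Pi(z')|)$ is bounded on $V$. Outside a proper algebraic subset of $\mathbb C^N$, the map is an unramified covering, with $\mu$ sheets say.

Choose the remaining rational coefficients of $F$, and $w'\in\mathbb C^{N-kr}$, so that $\Theta(F)\ne0$ and $(w,w')$ lies outside this subset. Take $g=g_{F,\alpha}\in\mathcal G(Y)$ with $\lambda(g(z))\ne0$.

c) *Choice of the point.* The polynomial $\chi=\lambda\circ g$ has degree at most $M$ and does not vanish identically on the irreducible variety $V$. Its norm
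$$u\longmapsto\prod_{z'\in V,\ \Pi(z')=u}\chi(z')$$
extends to a nonzero polynomial on $\mathbb C^N$. By the growth bound in b), this polynomial has degree at most $M\mu$.

Consequently, on some sheet over $(w,w')$, the function $\chi$ vanishes to order at most $M$ at the point above $(w,w')$. On that sheet, $\Pi-(w,w')$ is a system of local coordinates, consisting of the vectors $\varphi_1,\dots,\varphi_k$ and $N-kr$ scalars. The Taylor series of $\chi$ contains a monomial of degree at most $M$, which involves at most $M$ of the vectors $\varphi_i$.

Setting the other $\varphi_i$ equal to zero leaves a nonzero analytic function. We can thus choose $z'\in V$ with $\chi(z')\ne0$ at which those other vectors vanish and the retained ones are independent modulo $E$. Let $\Phi$ be the span of the retained vectors, and put $\omega=g(z')$. By a), $\omega\in G$. Each term of $g(z')$ has $M-\nu$ factors in $\Phi$, as required. $\square$

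### 4.2 The doubly logarithmic law

**Theorem 4:** *For all $d\ge2$ we have $\beta_d>\log_2\log_2d$. Moreover,*
$$\lim_{d\to\infty}\frac{\beta_d}{\log_2\log_2d}=\lim_{d\to\infty}\frac{\beta_d^*}{\log_2\log_2d}=1 .$$

**Proof:** a) *The lower bound.* For an integer $j\ge1$, let $D_j=\min\{k:\gamma_k(j)=0\}$. Thus $D_1=1$ and $D_2=3$. The integers $\gamma_k(j)$ decrease by at most one at each step in $k$, so $\gamma_k(j)\le(D_j-k)_+$. In particular $D_j\ge\gamma_1(j)+1\ge j+1$ for $j\ge2$. Summing (2) up to the first zero gives, for $j\ge2$,
$$D_{j+1}\le j+1+\sum_k\gamma_k(j)\le D_j+\tfrac12D_j(D_j+1)\le D_j^2 .$$
Hence $D_j\le2^{2^{j-1}}$. Taking $j=\lfloor\log_2\log_2d\rfloor+1$ yields $D_j\le d$, so $\beta_d\ge j$. It remains to bound $\beta_d^*$ from above.

b) *Parameters.* Fix $0<\epsilon<1/10$, and choose $M$ so that $\theta\le1/2+\epsilon$. Put
$$\eta=\frac{\theta}{1-3\epsilon}<1,\qquad A=3M(M+2).$$
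Fix an integer $t\ge2$ such that, for all $s\ge t$,
$$s^{1-\epsilon}\le\epsilon s,\qquad(2-2^{1-\epsilon})s^{1-\epsilon}\ge2As^{1-2\epsilon}.\tag{8}$$
These quantities do not depend on $d$. For large $d$ put
$$L=1+\left\lceil\frac{\log_2\log_2d}{\log_2(1/\eta)}\right\rceil,\qquad\rho=\lceil(1+\epsilon)L\rceil,\qquad r=(M+2)L .$$
Then $R(Y)\le AL|Y|^\theta$ for $|Y|\ge2$. We shall prove that $b=(1+\epsilon)\rho+1$ is admissible when $d$ is large enough. Since $\eta\to1/2$ as $\epsilon\to0$, the theorem will follow.

c) *A partition of $X$.* Let $X$ have no dense subset. Start from singletons, and perform the following operations as long as possible.

1. If $t$ singletons $x$ satisfy $\delta(z,x)\le\rho$ for a common site $z$, unite them into a *block*.
2. If two blocks satisfy $\delta(Y,Y')\le2AL\min(|Y|,|Y'|)^{1-2\epsilon}$, merge them.

Every block of size $s$ satisfies
$$e(Y)\le\rho\{(1+\epsilon)s-s^{1-\epsilon}\}.\tag{9}$$
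For the first operation this follows from $e(Y)\le\rho t$ and (8). The second preserves (9), by (3), (8) and the inequality
$$s^{1-\epsilon}+s'^{\,1-\epsilon}-(s+s')^{1-\epsilon}\ge(2-2^{1-\epsilon})s'^{\,1-\epsilon}\qquad(s\ge s').$$
The first block with more than $d$ points would have at most $2d$, and would be dense by (9). So all blocks have at most $d$ points.

Call the final blocks and singletons *pieces*. For a singleton $x$, put $R(x)=\rho$, and let $\mathcal G(x)$ be spanned by the linear forms $(z_v-x_v)\xi_v$. A piece $Y$ is *close* to $z$ if $\delta(z,Y)<R(Y)$. By (3), (8) and (9), a piece close to $z$ satisfies (4). It therefore suffices to show that every $z\in[X]$ has a close piece.

d) *The pieces near a line.* Fix a line $\ell$ of sites, and let $\mathcal N_\ell$ be the family of pieces close to some site of $\ell$. These pieces satisfy $\delta(z,Y)\le R(Y)$ for every $z\in\ell$. Since operation 1 is impossible, fewer than $t$ of them are singletons.

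Let $Y_1,\dots,Y_u$ be the blocks in $\mathcal N_\ell$, with sizes $s_1\ge\dots\ge s_u$, and fix $z\in\ell$. Since operation 2 is impossible, (3) gives
$$ALs_{i+1}^{1-2\epsilon}<\delta(z,Y_i)\le ALs_i^\theta\qquad(i<u).\tag{10}$$
Thus $\log s_{i+1}\le\eta\log s_i$. As $2\le s_i\le d$, it follows that $u\le L$. It also follows that only $O(\log\log L)$ of the sizes are below $r^{(2M+1)/\epsilon}$.

Let $\nu_i$ be the least $\nu\in\{0,\dots,M-1\}$ for which $Y_i$ satisfies (7), or $\nu_i=M$ if there is none. If $i<u$ and $\nu_i\ge1$, then (10) and the minimality of $\nu_i$ give
$$s_{i+1}^{1-2\epsilon}<r^{2M+1}s_i^{\theta^{\nu_i}} .$$
Whenever $s_{i+1}\ge r^{(2M+1)/\epsilon}$, we deduce that $\log s_{i+1}\le\eta^{\nu_i}\log s_i$. This also holds when $\nu_i=0$.

The indices $i<u$ with $s_{i+1}\ge r^{(2M+1)/\epsilon}$ form an initial segment, so their $\nu_i$ sum to at most $L$. There are $O(\log\log L)$ other indices, each with $\nu_i\le M$. The implied constants depend only on $\epsilon$. Hence, for large $d$,
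$$\nu_1+\dots+\nu_u+t\le\rho .\tag{11}$$

e) *Distant pieces do not matter.* For a family $\mathcal N$ of pieces, let $G_z(\mathcal N)$ be the span of the products $\bigwedge_{Y\in\mathcal N}g_Y(z)$, with $g_Y\in\mathcal G(Y)$. The empty product is $1$. We claim that, if $z\in\ell$, $\mathcal N\subset\mathcal N_\ell$, and $Y\in\mathcal N_\ell\setminus\mathcal N$ is not close to $z$, then
$$G_z(\mathcal N)\ne0\quad\Longrightarrow\quad G_z(\mathcal N\cup\{Y\})\ne0.\tag{12}$$

Products over $\mathcal N_\ell$ have degree at most $ML+t\le r$. So if $Y$ is a block, (12) follows from Lemma 4.

Suppose that $Y$ is a singleton $x$. Choose a set $D$ of $\rho$ coordinates in which $z$ and $x$ differ, and take a nonzero product over $\mathcal N$ at $z$. Treat the blocks $Y_i\in\mathcal N$ one at a time. By Lemma 5 we can replace the factor of $Y_i$ by an element of $G_z(Y_i)\cap(\Phi_i)^{M-\nu_i}$, keeping the product nonzero. Here $\lambda$ is a nonzero coordinate of the product, regarded as a function of that factor, and $E$ is the sum of $\mathrm{span}\{\xi_v:v\in D\}$ and the subspaces already chosen. The requirement on $\dim E$ holds because $\rho+ML\le r$. If $\nu_i=M$, leave the factor unchanged and put $\Phi_i=0$.

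Expand the resulting product $P$ using a basis of $\mathbb C^r$ that includes the $\xi_v$, $v\in D$, and bases of the $\Phi_i$. Each monomial has at most $\sum_i\nu_i+t-1$ factors outside the bases of the $\Phi_i$. By (11), this number is less than $|D|$. So some monomial of $P$ omits some $\xi_v$ with $v\in D$, and $P\wedge(z_v-x_v)\xi_v\ne0$. This proves (12).

f) *A closed set containing $X$.* Let $\mathcal N_z$ be the family of pieces close to $z$, and put
$$Z=\{z:G_z(\mathcal N_z)=0\}.$$
Every site of $X$ belongs to $Z$, since the forms of its own piece vanish there. Every site of $Z$ has a close piece, since the empty product is nonzero.

By (12), a site $z\in\ell$ belongs to $Z$ if and only if all products over $\mathcal N_\ell$ vanish at $z$. These products are affine along $\ell$. If they vanish at two sites, they vanish on the whole line. Thus $Z$ is closed, and $[X]\subset Z$. $\square$

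## 5 Concluding Remarks

Marginal convexity allows consistent estimation even when almost every row of bins is empty, since $\beta_d>1$. The limit is set by the appearance of a few marked bins with enough coordinates in common to start the filling. The Vapnik-Chervonenkis dimension of the class does not detect this mechanism.

The results also apply to line percolation with threshold two on $\{1,\dots,m\}^d$. A full box with at least two sites per side percolates, so Lemmas 1 and 2 place the critical probability between $cm^{-\beta_d^*}$ and $Cm^{-\beta_d}$. It therefore has order $m^{-\beta_d}$ for $d\le8$, and the exponents in both bounds are asymptotic to $\log_2\log_2d$.

We have not proved that $\beta_d=\beta_d^*$ for $d\ge9$. We conjecture that this holds, in which case (1) and (2) would give the exact order of the risk in every dimension.
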